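# On the Acceleration of the Armijo Gradient Method Without Change of Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ equations in $n>m$ unknowns are solved by a gradient method that hands over to Newton's method, the handover can change which solution is found. This paper asks how fast a deterministic algorithm can approach the solution that the Armijo gradient method would have found on its own. We assume real analytic equations, a Jacobian of full rank at the limit, and an Armijo slope parameter of at most $1/2$. The algorithm may evaluate the equations and their derivatives anywhere.

One Newton step from the current gradient iterate squares the error. We prove that for $m\ge2$ this is optimal in the worst case, up to a constant factor: every algorithm has a problem on which, for infinitely many $N$, it does no better with $N$ derivative evaluations, even if function values are free. For almost every starting point with a nonresonant limit, an interpolation scheme attains the much smaller error $\exp(-\sigma N^{1+1/n})$ after $N$ evaluations. However, no algorithm guarantees an error below $\exp(-CN^{1+1/m})$, even when every unit step is accepted. Thus one cannot always retain both the limit of the global algorithm and the quadratic rate of the local one.

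## 1. Introduction.

Polak [7] gave general models for combining a fast, locally convergent algorithm with a slow, globally convergent one, so that the combination eventually uses only the fast algorithm. One of his applications concerns nonsquare systems, with a Newton step as the local algorithm and the Armijo gradient method [1] as the final safeguard. Such systems have a continuum of solutions, all of which his models treat as equally desirable. This suggests a question. The combination keeps the rate of the local algorithm; can it also keep the answer of the global one? The question matters whenever the solution selected by a gradient method is itself of interest, as in the study of implicit bias [6], [12].

The closest earlier work is of three kinds. The map from a starting point to its limit is studied in [5], [6]. For the gradient flow, its derivative on the solution manifold is the tangent projection, and our elementary Theorem 1 is a version of this fact. The analyses of extrapolation and Anderson acceleration in [4], [8], [9] concern a single smooth map with an isolated fixed point, where there is no selection to preserve. The negative results of [3] concern transformations which see only the terms of a sequence. We know of no earlier lower bound on the rate at which the selected solution can be approached when the equations may be evaluated anywhere.

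Section 2 presents two schemes which preserve the limit. Section 3 contains the main results: for $m\ge 2$ the first scheme is optimal in the worst case, and for no $m$ does any scheme have R-order greater than one on all regular problems. The passage from finite budgets to a single hard problem is the condensation argument of information-based complexity [11]. The use of an even power of a polynomial vanishing at the nodes comes from lower bounds for cubature [10].

## 2. Limit-Preserving Schemes.

Let $g:\mathbb R^n\to\mathbb R^m$ be real analytic, with $1\le m<n$, and let $c=\frac12\|g\|^2$. Norms of vectors are Euclidean. Fix $\alpha\in(0,\frac12]$ and $\beta\in(0,1)$, put $\Theta=2(1-\alpha)\in[1,2)$, and define

$$G_t(x)=x-t\nabla c(x),\qquad \Phi_t(x)=c(G_t(x))-c(x)+\alpha t\|\nabla c(x)\|^2. \tag{2.1}$$

The *Armijo sequence* is $x_{k+1}=G_{t_k}(x_k)$, where $t_k$ is the first of $1,\beta,\beta^2,\dots$ for which $\Phi_t(x_k)\le0$. The pair $(g,x_0)$ is *regular* if this sequence converges to a zero $x^*$ of $g$ at which $g'(x^*)$ has rank $m$.

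**Problem 1:** Given a regular pair $(g,x_0)$, approximate the limit $x^*$ of its Armijo sequence.

Fix an integer $s\ge1$. A *value call* at $x\in\mathbb R^n$ returns $g(x)$. A *derivative call* returns all derivatives of $g$ at $x$ of orders $0,\dots,s$.

A *scheme* is a deterministic algorithm which receives $x_0$, makes calls at adaptively chosen points, and produces estimates $y_1,y_2,\dots$. Each $y_N$ is preceded by finitely many calls, at most $N$ of them derivative calls. A scheme is *strict* if $y_N$ is preceded by at most $N$ calls in all. Arithmetic is exact and is not counted.

We shall use a standard local estimate. Suppose that on a convex set $B$ the $C^2$ norm of $g$ is bounded and the $m$-th singular value of $g'$ is bounded away from zero. There are then $C$, $t_{\min}>0$ and $\theta<1$, depending only on these bounds and on $\alpha,\beta$, with the following property. If $C\|g(x_k)\|<\operatorname{dist}(x_k,\partial B)$ and $x_k\in B$, all later iterates and trial points lie in $B$, and for $l\ge k$,

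$$t_l\ge t_{\min},\qquad \|g(x_l)\|\le\theta^{l-k}\|g(x_k)\|,\qquad \sum_{i\ge k}\|x_{i+1}-x_i\|\le C\|g(x_k)\|. \tag{2.2}$$

Indeed, Lipschitz continuity of $\nabla c$ bounds the steps from below. Since $\|\nabla c\|$ is comparable to $\|g\|$, the Armijo inequality reduces $c$ by a fixed factor, and summation gives the last estimate.

The first model uses the Newton map $A_1(x)=x-g'(x)^+g(x)$ of [2], where $^+$ denotes the pseudoinverse. This is the local step of [7] for equations, with the Euclidean norm in place of the maximum norm.

**Algorithm Model 1**

*Data:* $x_0$.

*Step 0:* Set $k=0$.

*Step 1:* Make a derivative call at $x_k$ and output $y_{k+1}=A_1(x_k)$.

*Step 2:* Compute $x_{k+1}$ using value calls, set $k=k+1$, and go to Step 1. ¤

**Theorem 1:** If $(g,x_0)$ is regular, Algorithm Model 1 satisfies

$$\|y_N-x^*\|=O(\|x_{N-1}-x^*\|^2). \tag{2.3}$$

For large $N$, the Newton iteration started at $x_{N-1}$ converges to a zero of $g$ which obeys the same bound.

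**Proof:** Let $e=x_k-x^*$ and let $P$ be the orthogonal projector onto $\ker g'(x_k)$. Since $g(x_k)=g'(x_k)e+O(\|e\|^2)$, we have $A_1(x_k)-x^*=Pe+O(\|e\|^2)$. Now $Pg'(x_k)^T=0$, so (2.2) gives

$$Pe=\sum_{l\ge k}t_lP\,[g'(x_l)-g'(x_k)]^Tg(x_l)=O(\|e\|^2).$$

Near $x^*$ we have $\|A_1(x)-x\|=O(\|g(x)\|)$ and $\|g(A_1(x))\|=O(\|g(x)\|^2)$. Hence the remaining Newton steps have total length $O(\|e\|^2)$. ¤

To do better, a scheme must predict the outcomes of later line searches. We say that a regular pair is *clear of ties* if there is a $K>0$ such that, for all large $k$,

$$|\Phi_t(x_k)|\ge e^{-Kk}\qquad\text{for } t=1,\beta,\dots,t_k. \tag{2.4}$$

A zero $z$ of $g$ of full rank is *nonresonant* if $g'(z)g'(z)^T$ has no eigenvalue of the form $\beta^{-j}$ or $\Theta\beta^{-j}$, $j=0,1,\dots$.

**Algorithm Model 2**

*Data:* $x_0$, which is also the initial estimate.

*Step 0:* Set $M=2^{n+1}$.

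*Step 1:* Follow the Armijo sequence from $x_0$ for $M/2$ calls. Let $x_k$ be the last iterate whose residual is known. If $g(x_k)=0$, keep $x_k$ as the estimate from now on.

*Step 2:* Set $\rho=\|g(x_k)\|^{1/2}$ and let $D$ be the largest integer with $(D+1)^n\le M/2$. Interpolate $g$ on the equispaced grid of $(D+1)^n$ points in $B=x_k+[-\rho,\rho]^n$ by a polynomial map $\tilde g$ of degree at most $D$ in each variable.

*Step 3:* Apply $M^2$ Armijo iterations to $\frac12\|\tilde g\|^2$, starting at $x_k$. Take the result as the new estimate, set $M=2M$, and go to Step 1. ¤

This is a strict scheme if $y_N$ is taken to be the estimate in force after $N$ calls.

**Theorem 2:** (i) If $(g,x_0)$ is regular and clear of ties, there is a $\sigma>0$ such that Algorithm Model 2 satisfies $\|y_N-x^*\|\le\exp(-\sigma N^{1+1/n})$ for all large $N$. (ii) For every $g$, almost every $x_0$ for which $(g,x_0)$ is regular with a nonresonant limit gives a pair which is clear of ties.

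**Proof:** (i) Consider a pass with $M$ large. By (2.2), each iteration needs a bounded number of calls. Hence $k$ is comparable to $M$, and $\rho\le e^{-\sigma_0M}$ for some $\sigma_0>0$.

On $B$, the Taylor polynomial of $g$ of degree $D$ at $x_k$ has error at most $(C\rho)^{D+1}$. Interpolation reproduces this polynomial and has operator norm at most $C^D$. The inequalities of Cauchy and Markov therefore give, with a larger $C$,

$$\varepsilon:=\|\tilde g-g\|_{C^2(B)}\le(C\rho)^{D-1}\le\min\{\rho^2,\ \exp(-\sigma_1M^{1+1/n})\}.$$

Both residuals at $x_k$ are $O(\rho^2)$. Thus (2.2) applies on $B$ to both $g$ and $\tilde g$, with constants independent of $M$.

Let $\tilde x_j$ be the iterates of Step 3. As long as their step sizes agree with the true ones, we have, for a constant $C_1>1$,

$$\|\tilde x_j-x_{k+j}\|\le C_1^j\varepsilon,\qquad |\tilde\Phi_t(\tilde x_j)-\Phi_t(x_{k+j})|\le C_1^{j+1}\varepsilon .$$

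Put $j_1=\lfloor\sigma_2M^{1+1/n}\rfloor$, where $\sigma_2(K+\log C_1)=\sigma_1/2$. For large $M$ we have $C_1^{j_1+1}\varepsilon<e^{-K(k+j_1)}$ and $j_1\le M^2$. By (2.4) and induction, the step sizes agree up to index $j_1$.

At that index both residuals are $O(\theta^{j_1}+C_1^{j_1}\varepsilon)$. By (2.2), so are the remaining lengths of both sequences. The error of the pass is therefore at most $\exp(-\sigma_3M^{1+1/n})$. For large $N$, a pass with $M>N/4$ is complete after $N$ calls, which proves (i).

(ii) Let $z$ be a nonresonant zero and put $H=g'(z)^Tg'(z)$. For every $t=\beta^j$, the matrix $G_t'(z)=I-tH$ is invertible, and $\nabla^2\Phi_t(z)=tH^2(tH-\Theta I)\ne0$.

Choose a small open ball $B$ about $z$. Only steps from a finite set $T$ are tried in $B$. For $t\in T$ we may assume that $G_t$ is injective on $B$, that $|\det G_t'|\ge\delta>0$ there, and that some second directional derivative of $\Phi_t$ is bounded away from zero. Integration along that direction shows that $\{x\in B:|\Phi_t(x)|<\varepsilon\}$ has measure $O(\sqrt\varepsilon)$.

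Consider the starting points whose iterates up to index $k$ lie in $B$ and which satisfy $|\Phi_t(x_k)|<e^{-Kk}$ for some $t\in T$. They form a set of measure $O((|T|/\delta)^ke^{-Kk/2})$, which is summable for large $K$. By the Borel–Cantelli lemma, (2.4) holds for almost every starting point whose sequence stays in $B$.

Each $\det G_t'$ is analytic and not identically zero, so preimages of null sets under $G_t$ are null. This extends the conclusion to sequences which eventually stay in $B$. Countably many such balls cover the nonresonant zeros. ¤

## 3. Lower Bounds.

Both lower bounds use one family of problems. It suffices to treat $n=m+1$, since further variables on which $g$ does not depend are of no help to a scheme. Write $x=(u,w)$, where $u$ has $m$ components.

Let $\mathcal X$ be the real Banach space, with the supremum norm, of bounded holomorphic functions on $\{x\in\mathbb C^n:\|\operatorname{Im}x\|<2\}$ which are real on $\mathbb R^n$ and vanish when $u=0$. It contains the functions

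$$(u^Tu)\,e^{-x^Tx}p(x),\qquad p\text{ a real polynomial}. \tag{3.1}$$

By Hermite interpolation, such a function can be made to vanish, with its derivatives up to order $s$, at finitely many given real points, while having value zero and any prescribed gradient at one further real point with $u\neq0$.

For a positive diagonal matrix $\Lambda$, a number $\kappa\in\{0,1\}$ and $\psi\in\mathcal X$, put

$$g_\psi(u,w)=e^{(\kappa w+\psi(u,w))/2}\Lambda^{1/2}u,\qquad q(u)=\tfrac12u^T\Lambda u.$$

Then $c=e^{\kappa w+\psi}q(u)$, and the solution set is always $\{u=0\}$. Near the origin, $\psi$ and $\partial_w\psi$ are $O(\|u\|)$. With $H=e^{\kappa w}\Lambda$, it follows that

$$G_t(u,w)=\Big((I-tH)u+O(\|u\|^2),\ \ w-t\kappa e^{\kappa w}q(u)+O(\|u\|^3)\Big), \tag{3.2}$$

$$\Phi_t(u,w)=\tfrac t2\,u^TH^2(tH-\Theta I)u+O(\|u\|^3). \tag{3.3}$$

These estimates hold for the holomorphic extensions, uniformly for $\|\psi\|\le1$, and also for complex combinations $\psi$ of elements of $\mathcal X$. By Cauchy's inequality, the remainder in (3.3) has $u$-gradient $O(\|u\|^2)$.

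Let $T$ be a finite set of steps with $\|I-t\Lambda\|<\theta<1$ for $t\in T$, and let $\Omega_r=\{x\in\mathbb C^n:\|u\|+|w|<r\}$. For all sufficiently small $r\le\frac12$, (3.2) shows that each $G_t$, $t\in T$, maps $\Omega_r$ into itself and reduces $\|u\|$ by at least the factor $\theta$.

Fix a sequence of steps $t_k\in T$. Let $\omega_k(x)$ be the limiting value of $w$ when the steps $t_k,t_{k+1},\dots$ are applied to $x$. The convergence is uniform, so $\omega_k$ is holomorphic on $\Omega_r$, and

$$\omega_{k+1}\circ G_{t_k}=\omega_k,\qquad \omega_k=w+O(\|u\|^2),\qquad \nabla\omega_k=e_n+O(r)\ \text{ on }\Omega_{r/2}. \tag{3.4}$$

**Lemma 1:** Let $x_0\in\Omega_{r/4}$, $\|\psi\|<1$ and $\chi\in\mathcal X$. Let $F(\tau)$ be the limiting value of $w$ for $g_{\psi+\tau\chi}$, with the steps $t_k$ held fixed. Then $F$ is holomorphic and bounded by $1$ for $|\tau|\,\|\chi\|<1-\|\psi\|$, and

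$$F'(0)=\ell(\chi):=-\sum_{k\ge0}t_k\big\langle\nabla\omega_{k+1}(x_{k+1}),\nabla(\chi c)(x_k)\big\rangle. \tag{3.5}$$

**Proof:** Mark perturbed objects by $\tau$. By (3.4),

$$\omega_L(x_L^\tau)-\omega_0(x_0)=\sum_{k<L}\big[\omega_{k+1}(G^\tau_{t_k}(x_k^\tau))-\omega_{k+1}(G_{t_k}(x_k^\tau))\big].$$

The left side is holomorphic in $\tau$ and converges uniformly to $F(\tau)-F(0)$ as $L\to\infty$. Also $|F|\le r$. Differentiating at $\tau=0$, with $c^\tau=e^{\tau\chi}c$, gives (3.5). ¤

Given a scheme, consider the calls it makes on $g_\psi$ before it outputs $y_N$. Let $V_N(\psi)$ be the closed subspace of those $\chi\in\mathcal X$ which vanish at the points of the value calls, and vanish with their derivatives up to order $s$ at the points of the derivative calls. For $\psi'\in\psi+V_N(\psi)$, the run up to $y_N$ is unchanged. Hence $V_{N'}(\psi')\subset V_N(\psi')=V_N(\psi)$ for $N'\ge N$.

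The next theorem shows that (2.3) cannot be improved. The reason is that a long step followed by a short one differs, at second order, from the same steps in the opposite order, and a scheme cannot always tell which order the line search will choose.

**Theorem 3:** Let $2\le m<n$. For every scheme there is a regular pair $(g,x_0)$ such that

$$\limsup_{N\to\infty}\frac{\|y_N-x^*\|}{\|x_{N-1}-x^*\|^2}>0. \tag{3.6}$$

The pair can be chosen so that $g'$ has rank $m$ everywhere, $x^*$ is nonresonant, $\|x_k-x^*\|\ge e^{-C(k+1)}$ for some $C$, and no Armijo test along the sequence holds with equality.

**Proof:** (a) *The problems.* Take $\kappa=1$, $T=\{1,\beta\}$ and $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$, where $\lambda_2$ is not a power of $1/\beta$ and

$$0<\lambda_1<1,\qquad \Theta<\lambda_2<\min\{2,\Theta/\beta\},\qquad 2<\lambda_1+\lambda_2<2/\beta.$$

These conditions are open. They are met by choosing $\lambda_2$ first and then $\lambda_1$ slightly above $2-\lambda_2$. For $\mu$ near $1$, the functions

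$$a(\mu)=\log\frac{|1-\mu\lambda_2|}{1-\mu\lambda_1},\qquad b(\mu)=\log\frac{1-\beta\mu\lambda_1}{|1-\beta\mu\lambda_2|}$$

are positive and analytic. Their ratio is not constant, since the rational function $a'$ has a pole at $1/\lambda_2$ and $b'$ does not. After a slight rescaling of $\Lambda$, we may therefore assume that $a(1)/b(1)$ is irrational.

Write $u=(u',u'')\in\mathbb R\times\mathbb R^{m-1}$ and define

$$\xi(x)=\log\frac{\lambda_2\sqrt{\lambda_2-\Theta}\,\|u''\|}{\lambda_1\sqrt{\Theta-\lambda_1}\,|u'|}.$$

Consider real points of $\Omega_r$ with $-b(1)-1\le\xi\le a(1)+1$. For small $r$, (3.2) and (3.3) give the following facts, uniformly for $\|\psi\|\le1$.

- We have $\Phi_\beta<0$, so the Armijo step is $1$ or $\beta$.
- We have $\nabla\Phi_1\ne0$. For a constant $C_0$, $\Phi_1$ has the strict sign of $\xi$ whenever $|\xi|\ge C_0r$.
- The step $1$ changes $\xi$ by $a(e^w)+O(\|u\|)$, and the step $\beta$ changes it by $-b(e^w)+O(\|u\|)$.
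- The matrices $G_t'$ are invertible, and each step multiplies $\|u\|$ by a factor bounded away from zero.

In particular, the stated range of $\xi$ is invariant under Armijo steps. We shall start at a real $x_0\in\Omega_{r/4}$ with $\xi(x_0)=-a(1)/2$. Every pair $(g_\psi,x_0)$ is then regular, with a nonresonant limit $x^*=(0,w^*)$. Its iterates are distinct, and $\|x_k-x^*\|$, $\|u_k\|$ and $\|u_{k+1}\|$ are comparable. We call $k$ a *tie* if $\Phi_1(x_k)=0$. The indices $0$ and $1$ are not ties.

(b) *The effect of one decision.* Consider the linear model $\bar u_{l+1}=(I-\bar t_l\Lambda)\bar u_l$, started at a unit vector with $\xi=0$. Prescribe the first step $\bar t_0=t\in T$. Afterwards use the step $1$ when $\xi<0$ and the step $\beta$ when $\xi>0$. By irrationality, $\xi$ never returns to zero. Put

$$J_t=\sum_{l\ge0}\bar t_l\,q(\bar u_l),$$

which does not depend on the unit vector chosen.

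The two step sequences begin with $(1,\beta)$ and $(\beta,1)$. The linear maps commute, so the two model sequences coincide from $\bar u_2$ on. The identity

$$1+\beta(1-\lambda)^2-\beta-(1-\beta\lambda)^2=\beta(1-\beta)\lambda^2$$

now gives

$$J_1-J_\beta=\tfrac12\beta(1-\beta)\,\bar u_0^T\Lambda^3\bar u_0=:6J>0.$$

We claim that, for sufficiently small $r$, every iterate with $|\xi(x_k)|<C_0r$ satisfies

$$\big|\,w^*-w_k+J_{t_k}\|u_k\|^2\big|\le J\|u_k\|^2. \tag{3.7}$$

Indeed, (3.2) gives $w_k-w^*=(1+O(r))\sum_{l\ge0}t_{k+l}q(u_{k+l})$. The terms with $l\ge L$ contribute $O(\theta^{2L})\|u_k\|^2$, and the tail of $J_t$ is $O(\theta^{2L})$. For fixed $L$ and small $r$, the first $L$ steps are those of the model, because its values of $\xi$ after the start are nonzero. The corresponding terms agree up to $O(r)\|u_k\|^2$. Choosing first $L$ and then $r$ proves (3.7). We now fix $r$ and $x_0$.

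(c) *Ties can always be created.* Let $V$ be $\mathcal X$ or one of the spaces $V_N(\psi)$. Let $\mathcal B$ be a relatively open ball in $\psi+V$, centered at $\psi$ and contained in the open unit ball of $\mathcal X$. We claim that some member of $\mathcal B$ has a tie.

Suppose not. By connectedness and induction on $k$, all members of $\mathcal B$ have the same steps $t_k$. Since $\xi(x_k)$ is bounded, the limiting frequency of unit steps is

$$\frac{b(e^{w^*})}{a(e^{w^*})+b(e^{w^*})}.$$

This is a nonconstant analytic function of $w^*$, and $w^*$ is continuous along segments in $\mathcal B$. Hence $w^*$ is constant on $\mathcal B$. By Lemma 1, $\ell$ vanishes on $V$.

Choose an iterate $x_j$ which is not among the finitely many points defining $V$. Take $\chi_0\in V$ of the form (3.1), with zero value and gradient at $x_0,\dots,x_{j-1}$, and with $\chi_0(x_j)=0$, $\nabla\chi_0(x_j)=e_n$. Put

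$$\chi_L=\big(u^Tu/\|u_j\|^2\big)^L\chi_0\in V.$$

In (3.5), the terms with $k<j$ vanish and the term $k=j$ does not depend on $L$. The terms with $k>j$ are $O(L\theta^{2(k-j)(L-1)})$. Thus, by (3.4),

$$\ell(\chi_L)\to-t_j\,c(x_j)\,\partial_w\omega_{j+1}(x_{j+1})\ne0,$$

a contradiction.

(d) *A tie defeats the scheme.* Let $\|\psi\|<1$, let $k\ge2$ be its first tie, and put $N=k-1$. At least one of $x_0,\dots,x_{k-1}$, say $x_j$, receives no derivative call before $y_N$.

Choose $\chi$ of the form (3.1) with $\chi(x_j)=0$ and $\nabla\chi(x_j)=v$. Require it to vanish, with its derivatives up to order $s$, at all other called points and all other members of $\{x_0,\dots,x_{k+1}\}$. Then $\chi\in V_N(\psi)$.

For small real $\tau$, the problem $\psi+\tau\chi$ has the same steps before index $k$, and

$$\frac{dx_k^\tau}{d\tau}\Big|_{\tau=0}=-t_j\,c(x_j)\,G'_{t_{k-1}}(x_{k-1})\cdots G'_{t_{j+1}}(x_{j+1})\,v .$$

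Moreover, $\Phi_1^\tau(x_k)=0$ for all $\tau$, because $\chi$ and its gradient vanish at $x_k$ and at $x_{k+1}=G_1(x_k)$. The matrices above are invertible and $\nabla\Phi_1(x_k)\ne0$. We can therefore choose $v$ so that $\Phi_1^\tau(x_k^\tau)$ has a nonzero derivative at $\tau=0$. Both decisions $t_k=1$ and $t_k=\beta$ then occur, without a tie, for arbitrarily small $\tau$, while $y_N$ stays fixed.

Let $\hat w$ be the last component of $y_N$. The two numbers $w_k-J_t\|u_k\|^2$, $t\in T$, are $6J\|u_k\|^2$ apart, so one of them is at least $3J\|u_k\|^2$ from $\hat w$. For small $\tau$ of the appropriate sign, the perturbed problem has no tie at any index up to $k$, and satisfies

$$|\xi(x_k)|<C_0r,\qquad \big|\hat w-w_k+J_{t_k}\|u_k\|^2\big|>2J\|u_k\|^2 .$$

These properties persist on a small closed ball in $\psi+V_N(\psi)$ about $\psi+\tau\chi$. By (3.7), every member of that ball satisfies

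$$\|y_N-x^*\|\ge J\|u_k\|^2\ge\sigma\|x_{N-1}-x^*\|^2, \tag{3.8}$$

where $\sigma>0$ is independent of $\psi$ and $N$.

(e) *Condensation.* Start with the ball of radius $\frac12$ about $0$ in $\mathcal X$. Apply (c) in the relative interior of the current ball. Then apply (d) to obtain a closed ball inside it, of at most half the radius, and repeat.

Each new first tie has a larger index than the preceding one, so the corresponding $N$ increase. The nested closed sets have a common member $\psi$. It satisfies (3.8) for infinitely many $N$ and has no ties.

It remains to check the rank. Cauchy's inequality gives $|\partial_w\psi|\le\frac12$ on $\mathbb R^n$. If $v^Tg_\psi'(x)=0$, the last column gives $v^Tg_\psi(x)=0$, and the other columns then give $v=0$. ¤

Theorem 3 uses tests which are very nearly tied. A second obstruction remains when the line search plays no part.

**Theorem 4:** Let $1\le m<n$. There is a constant $C$, depending only on $m$, $s$ and $\alpha$, with the following property. For every strict scheme there is a regular pair, clear of ties and with $t_k=1$ for all $k$, such that

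$$\|y_N-x^*\|\ge\exp(-CN^{1+1/m})\qquad\text{for infinitely many }N. \tag{3.9}$$

**Proof:** All constants below are uniform for $\|\psi\|\le1$.

(a) *The problems.* Take $\kappa=0$, $T=\{1\}$ and $\Lambda=I-Q$, where

$$Q=\operatorname{diag}(e^{-\gamma_1},\dots,e^{-\gamma_m}),\qquad \gamma_i=2^{(i-1)/(2m)}\in[1,\sqrt2).$$

Take $\theta=e^{-3/4}$, so that $\|Q\|<\theta$ and $\theta^2\|Q^{-1}\|<1$. For small $r$, (3.3) gives $\Phi_1\le-\sigma\|u\|^2$ at the real points of $\Omega_r$. Thus all steps are unit steps. Since $Q$ is invertible, a nonzero $\|u_k\|$ decreases at most geometrically, and (2.4) holds.

By (3.2), the classical Koenigs limit

$$\zeta(x)=\lim_{k\to\infty}Q^{-k}\,u(G_1^k(x))$$

exists uniformly on $\Omega_r$, since successive terms differ by $O((\theta^2\|Q^{-1}\|)^k\|u\|^2)$. It satisfies $\zeta=u+O(\|u\|^2)$ and $\zeta\circ G_1=Q\zeta$. We may assume $\|\zeta\|\le1$.

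Fix $x_0=(\varepsilon,\dots,\varepsilon,0)\in\Omega_{r/4}$, with $\varepsilon>0$ so small that every component $\zeta_i(x_0)$ is at least $\varepsilon/2$. The functions $\omega_k$ all equal one function $\omega$, and $\omega(x_k)=w^*$ for every $k$.

(b) *A polynomial cannot be too small on the sequence.* Given $N\ge1$, let $D$ be the least integer with $M=\binom{D+m}{m}>N$. Then $M=O(N)$ and $D=O(N^{1/m})$. Let $P$ be a real polynomial in $m$ variables, of degree at most $D$, whose largest coefficient has modulus $1$. With $f=P\circ\zeta$,

$$f(x_k)=\sum_{|\nu|\le D}P_\nu\,\zeta(x_0)^\nu z_\nu^k,\qquad z_\nu=e^{-\langle\nu,\gamma\rangle}\in[e^{-2D},1].$$

The polynomial $z^{2m}-2$ is irreducible. Hence, for $\nu\neq\nu'$, the number $\langle\nu-\nu',\gamma\rangle$ is a nonzero algebraic integer of degree at most $2m$. Its conjugates have modulus at most $3D$, and their product is a nonzero integer. Its own modulus is therefore at least $(3D)^{1-2m}$, and $|z_\nu-z_{\nu'}|\ge e^{-CD}$.

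It follows that the absolute values of the coefficients of each Lagrange polynomial for the nodes $z_\nu$ sum to at most $(2e^{CD})^M$. These coefficients recover $P_\nu\zeta(x_0)^\nu$ from $f(x_0),\dots,f(x_{M-1})$. Consequently,

$$\max_{k<M}|f(x_k)|\ge(\varepsilon/2)^D(2e^{CD})^{-M}\ge\exp(-C'N^{1+1/m}). \tag{3.10}$$

(c) *A perturbation which moves the limit.* Put $f_0=(\omega-w^*)\zeta_1$ and, for an integer $L$ to be chosen,

$$\hat\chi=e^{-Lx^Tx}f_0f^{2s}.$$

Formula (3.5) defines $\ell(h)$ for every bounded holomorphic $h$ on $\Omega_{r/2}$, and $|\ell(h)|\le C\sup_{\Omega_{r/2}}|h|$. Since $\omega-w^*$ vanishes at every iterate,

$$-\ell(\hat\chi)=\sum_k\langle\nabla\omega(x_{k+1}),\nabla\omega(x_k)\rangle\,e^{-L\|x_k\|^2}\zeta_1(x_k)\,c(x_k)\,f(x_k)^{2s}.$$

By (3.4), the inner products are at least $\frac12$, so all terms are nonnegative. Also $\|x_k\|^2\le\frac1{16}$ and $\zeta_1(x_k)c(x_k)\ge e^{-C(k+1)}$. Hence (3.10) gives

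$$|\ell(\hat\chi)|\ge\exp(-L/16-C_1N^{1+1/m}), \tag{3.11}$$

with $C_1$ independent of $P$ and $L$.

To obtain an element of $\mathcal X$, let $S_L$ denote Taylor truncation at the origin to degree $L$, and put

$$\chi=e^{-Lx^Tx}(S_Lf_0)(S_Lf)^{2s}.$$

If $|h|\le A$ on $\Omega_r$, its homogeneous part of degree $l$ is bounded everywhere by $A((\|u\|+|w|)/r)^l$. Since $|f|\le M$ and $f_0$ is bounded on $\Omega_r$, we obtain

$$\sup_{\Omega_{r/2}}|\chi-\hat\chi|\le CM^{2s}2^{-L}e^{L/16},\qquad \|\chi\|\le M^{2s}e^{CL}.$$

For the second bound, use $|e^{-Lx^Tx}|\le e^{4L-L\|\operatorname{Re}x\|^2}$ on the strip, which absorbs the polynomial growth. The function $S_Lf_0$ vanishes when $u=0$, so $\chi\in\mathcal X$.

Choose $L=\lceil C_2N^{1+1/m}\rceil$ with $C_2$ large. Since $\log2>\frac18$, comparison with (3.11) yields

$$|\ell(\chi)|/\|\chi\|\ge\eta_N:=\exp(-C_3N^{1+1/m}). \tag{3.12}$$

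(d) *Concealing the perturbation.* Let $\|\psi\|\le\frac12$. At most $N$ points are called before $y_N$. Requiring $S_L(P\circ\zeta)$ to vanish at them imposes at most $N$ homogeneous linear conditions on $M>N$ coefficients. Choose a normalized solution $P$. Since $2s>s$, the resulting $\chi$ lies in $V_N(\psi)$. Rescale it so that $\|\chi\|=1$.

Lemma 1 and Cauchy's inequality give $|F(\tau)-F(0)-\tau\ell(\chi)|\le8\tau^2$ for $0\le\tau\le\frac14$. For $\tau=\eta_N/16$, (3.12) then gives

$$|F(\tau)-F(0)|\ge\eta_N^2/32.$$

The scheme returns the same $y_N$ for $\psi$ and $\psi+\tau\chi$, so its error is at least $\eta_N^2/64$ for one of them. The limit $w^*$ is continuous in $\psi$, being a uniform limit of continuous functions. Thus the error exceeds $\eta_N^2/100$ on a small closed ball in $\psi+V_N(\psi)$ about that problem.

Since $\tau\to0$ as $N\to\infty$, this step can be repeated inside the preceding ball, with increasing $N$ and radii tending to zero. The common member of these balls satisfies (3.9). ¤

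## 4. Applications

Consider a stabilized algorithm of the kind in [7] which follows the Armijo sequence up to $x_k$ and takes only Euclidean Newton steps afterwards. By Theorem 1, for a regular pair and large $k$, the solution it finds is within $O(\|x_k-x^*\|^2)$ of the Armijo limit. For $m\ge2$, Theorem 3 shows that no other deterministic use of the same number of derivative evaluations guarantees a better order of accuracy. This covers extrapolation, higher-order corrections and interpolation models.

Next, consider any strict scheme which converges to some solution, with R-order greater than one, on every regular pair. Its errors relative to its own limit are eventually below $\exp(-p^N)$ for some $p>1$. By Theorem 4, that limit differs from the Armijo limit on some analytic problem. No choice of switching test avoids this.

Finally, let $m=1$ and put $h=\|\nabla g(x)\|^2$. Near a zero of full rank,

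$$g(G_t(x))=(1-th)g(x)+O(g(x)^2),\qquad \Phi_t(x)=\tfrac12th(th-\Theta)g(x)^2+O(|g(x)|^3).$$

A regular pair with a nonresonant limit therefore either reaches a zero in finitely many steps or is clear of ties. Algorithm Model 2 converges R-superlinearly on all such pairs, so the hypothesis $m\ge2$ cannot be dropped from Theorem 3.

## Conclusion

For two or more analytic equations, one Newton step is an optimal deterministic way, in the worst case and up to a constant factor, to predict the limit of the Armijo gradient method from a given number of derivative evaluations. On problems which are clear of ties, superlinear prediction is possible, but no R-order greater than one can be guaranteed when all evaluations are counted. The best exponent of $N$ on that class lies between $1+1/n$ and $1+1/m$. We have not determined it exactly, and our lower bounds do not cover randomized schemes.
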